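\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A short proof of a corrected interlacing theorem for biased
dissensus in linearized opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the opinion datum interlacing theorem of Paine, Bizyaeva
and Benjamin. For linearized opinion dynamics projected onto the unit sphere,
and under three spectral conditions on the network, that theorem asserts that
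a growing common bias moves competing agents from one task to the other one at
a time. The theorem is false as printed, so it cannot be proved at its stated
strength. We give a short proof of an exact replacement. Under the same
hypotheses, and with the projection used in the original argument, the
conclusion holds if and only if $J^{-1}\bm{1}$ has no positive entry, where
$J$ is the Jacobian at the origin. A graph with five agents satisfies the
hypotheses and violates the conclusion at every admissible level of attention.
For $\tanh$ saturation, nonnegative self-reinforcement and attention just
above the bifurcation value, the same graph refutes the accompanying
conjecture about the nonlinear dynamics.
\end{abstract}

\section{INTRODUCTION}

Our subject is the use of a single scalar bias to set the sizes of the two
groups that form when competing agents follow nonlinear opinion dynamics (NOD)
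\cite{NOD}. Paine, Bizyaeva and Benjamin \cite{PBB} base an adaptive task
allocation scheme on this idea. Their main result, \cite[Theorem 1]{PBB},
concerns the linearized model on the unit sphere. It states that the position
of zero among the sorted equilibrium opinions falls monotonically, in steps of
one, as the bias rises. Their Conjecture 1 asserts monotonicity for the
nonlinear model.

The argument in \cite{PBB} consists of eight steps and a count of zero
crossings, and it prompts two questions. How much of it is needed? And do the
hypotheses force every agent to move in the direction of the bias? Little of
it is needed, but the answer to the second question is no. Step 8 infers the
sign of each entry of $J^{-1}\bm{1}$ from the signs of eigenvalues of $J$,
which determine only the sign of the sum of those entries. The gap cannot be
filled, because the statement has counterexamples. We therefore do not prove
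the printed theorem. We prove its conclusion in every instance in which that
conclusion is true, and we identify these instances.

The closest earlier work is \cite{PBB} itself, and we know of no other proof
or earlier correction. The shift of coordinates and the formula for the
equilibria used below come from there, as does the observation that the ratio
of the two coefficients in that formula is monotone in the bias. Our stability
argument is the usual one for the power method and its continuous-time
version, reviewed in \cite{ASM}. Vectors of the form $(A+sI)^{-1}\bm{1}$,
which decide the matter here, are familiar from network games with strategic
substitutes, where they need not be positive \cite{BKD}. Graphs whose least
eigenvector is orthogonal to $\bm{1}$, including paths of even order, are
studied in \cite{ACFV}. Other NOD approaches to allocation tune the signs of
the network \cite{Switching} or the social coupling \cite{TPB}.

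We make three contributions. First, under the hypotheses and projection of
\cite{PBB}, we find every jump of the interlacing index, and so obtain a
necessary and sufficient condition for monotonicity. The proof rescales the
equilibrium so that each opinion is an affine function of one parameter. It
dispenses with the Perron--Frobenius lemma, the angular variable, the analysis
of extreme biases and the crossing count of \cite{PBB}, and it invokes no
result of that paper. Second, we give a five-agent counterexample to the
printed theorem, which persists if the projection is taken onto tangent
spaces. Third, we show that this graph refutes the nonlinear conjecture for
$\tanh$ saturation and nonnegative self-reinforcement, near the bifurcation.

Section \ref{sec:notation} fixes notation and Section \ref{sec:background}
recalls the model. Section \ref{sec:main} contains the theorem and the
counterexamples. Section \ref{sec:examples} works through three numerical
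instances, and Section \ref{sec:conclusion} summarizes.

\section{MATHEMATICAL NOTATION AND PRELIMINARIES}\label{sec:notation}

We write $\bm{1}$ for the all-ones vector and $\|\cdot\|$ for the Euclidean
norm. Inequalities between vectors, and scalar functions of vectors, are
understood entrywise.

The $N_a\geq 2$ agents are the vertices of a connected, undirected, simple
graph $G$ with adjacency matrix $A$. The eigenvalues of $A$ are
$\lambda^*\leq\lambda_2\leq\dots\leq\lambda_{N_a}$, and $\bm{v}^*$ is a unit
eigenvector for $\lambda^*$.

For an opinion vector $\bm{x}(b)$ that depends on a bias $b$, the \emph{index
of the interlaced zero} is
\begin{equation}\label{eq:index}
l_b=1+\#\{i : x_i(b)<0\}.
\end{equation}
When the entries are distinct and nonzero, sorting them gives
\begin{equation}\label{eq:interlace}
x_{(1)}<\dots<x_{(l_b-1)}<0<x_{(l_b)}<\dots<x_{(N_a)},
\end{equation}
which is the definition in \cite{PBB}. Agents with $x_i\geq0$ take the first
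task, so $l_b-1$ agents take the second.

\section{BACKGROUND: OPINION DYNAMICS AND THE BOUNDED LINEARIZATION}
\label{sec:background}

\subsection{Nonlinear Opinion Dynamics Model}

The model of \cite{NOD,PBB} is
\begin{equation}\label{eq:nod}
\dot{\bm{x}}=-d\bm{x}+uS\big((\alpha I+\gamma A)\bm{x}\big)+b\bm{1},
\end{equation}
with resistance $d>0$, attention $u$, self-reinforcement $\alpha$, coupling
$\gamma<0$, and a sigmoid $S$ with $S(0)=0$ and $S'(0)=1$. Its linearization
at the origin is
\begin{equation}\label{eq:lin}
\dot{\bm{x}}=J\bm{x}+b\bm{1},\qquad J=(u\alpha-d)I+u\gamma A .
\end{equation}
We call the parameters \emph{admissible} if
\begin{equation}\label{eq:window}
0<u^*:=\frac{d}{\alpha+\gamma\lambda^*}<u<
u_{\lambda_2}:=\frac{d}{\alpha+\gamma\lambda_2}.
\end{equation}
Each eigenvalue $\lambda$ of $A$ gives the eigenvalue
$u(\alpha+\gamma\lambda)-d$ of the symmetric matrix $J$. For admissible
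parameters, therefore, $J\bm{v}^*=\mu\bm{v}^*$ with $\mu>0$, and $J$ is
negative definite on the orthogonal complement of $\bm{v}^*$.

\subsection{Projection onto the Unit Sphere}

Define the \emph{response vector} and the bias bound by
\begin{equation}
\bm{r}=-J^{-1}\bm{1},\qquad \bar b=1/\|\bm{r}\| .
\end{equation}
The rest point of (\ref{eq:lin}) is $b\bm{r}$. The range $|b|<\bar b$ of
\cite[Theorem 1]{PBB} is exactly the range in which this point lies inside the
unit sphere, so that each ray from it meets the sphere once.

No equation for the projected system is displayed in \cite{PBB}. The argument
there evolves $\hat{\bm{x}}-b\bm{r}$ linearly and fixes its length by the
constraint $\|\hat{\bm{x}}\|=1$. Written out, this is the flow
\begin{equation}\label{eq:flow}
\hat{\bm{x}}(t)=b\bm{r}+\rho(t)\,e^{tJ}\big(\hat{\bm{x}}(0)-b\bm{r}\big),
\end{equation}
where $\rho(t)>0$ is the unique factor that gives $\|\hat{\bm{x}}(t)\|=1$.
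Other readings of the projection are treated in Section \ref{sec:other}. As in
\cite{PBB}, a slowly varying bias is treated as a frozen parameter, and the
statements concern equilibria as functions of $b$.

\section{MAIN RESULTS: INTERLACING IN BIASED DISSENSUS}\label{sec:main}

\subsection{The Statement Under Study}

The following is Assumption 1 of \cite{PBB}.

\begin{assumption}\label{as:graph}
The eigenvalue $\lambda^*$ is simple, and:
\begin{enumerate}
\item the entries of $\bm{v}^*$ are distinct;
\item $(\bm{v}^*)^T\bm{1}=0$;
\item each vector $(1-\eta)\bm{v}^*\pm\eta\,\bm{r}/\|\bm{r}\|$ with
$\eta\in[0,1]$ has at most one zero entry.
\end{enumerate}
\end{assumption}

After scaling, item 3 says that every nontrivial linear combination of
$\bm{v}^*$ and $\bm{r}$ has at most one zero entry. When $\bm{r}$ has no zero
entry, it says that the ratios $v_i^*/r_i$ are distinct.

\begin{claim}[{\cite[Theorem 1]{PBB}}]
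For admissible parameters satisfying Assumption \ref{as:graph}, the index
$l_b$ of the stable equilibria of the projected system decreases
monotonically, in steps of one, as $b$ increases through $(-\bar b,\bar b)$.
\end{claim}

\subsection{Equilibria and Their Zero Crossings}

One lemma locates the equilibria, and the theorem reads off their signs.

\begin{lemma}\label{lem:eq}
Let the parameters be admissible, $(\bm{v}^*)^T\bm{1}=0$ and $|b|<\bar b$. The
stable equilibria of (\ref{eq:flow}) are exactly
\begin{equation}\label{eq:eq}
\hat{\bm{x}}^*(b)=b\bm{r}+\sigma\sqrt{1-b^2\|\bm{r}\|^2}\;\bm{v}^*,
\qquad\sigma=\pm1 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\bm{r}\perp\bm{v}^*$, since
$\mu(\bm{v}^*)^T\bm{r}=(\bm{v}^*)^TJ\bm{r}=-(\bm{v}^*)^T\bm{1}=0$. Write a
point of the sphere as $b\bm{r}+a\bm{v}^*+\bm{q}$ with $\bm{q}\perp\bm{v}^*$.
The hemisphere $\sigma a>0$ is invariant, and $\bm{q}/a$ is a coordinate on
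it, because this ratio specifies the ray from $b\bm{r}$. The flow sends
$\bm{q}/a$ to $e^{-\mu t}e^{tJ}\bm{q}/a$, whose norm is at most
$e^{-\mu t}\|\bm{q}/a\|$. So the point with $\bm{q}=\bm{0}$ is stable and
attracts the hemisphere. By Pythagoras, this point is (\ref{eq:eq}). The two
hemispheres together are dense in the sphere, so no other equilibrium is
stable.
\end{proof}

\begin{theorem}[Corrected Opinion Datum Interlacing]\label{th:main}
Let the parameters be admissible and let Assumption \ref{as:graph} hold. Along
either branch (\ref{eq:eq}), the strict interlacing (\ref{eq:interlace}) holds
for all but finitely many $b\in(-\bar b,\bar b)$. As $b$ increases, $l_b$
makes one jump, equal to $-\sgn r_i$, for each agent $i$ with $r_i\neq0$.
These jumps occur at distinct biases, and there are no others. Consequently:
\begin{enumerate}
\item[(a)] $l_b$ decreases monotonically in steps of one if and only if
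$J^{-1}\bm{1}\leq\bm{0}$;
\item[(b)] $l_b$ descends through all of $N_a+1,N_a,\dots,1$ if and only if
$J^{-1}\bm{1}<\bm{0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Divide (\ref{eq:eq}) by the positive square root. This preserves the signs and
the order of the entries, and entry $i$ becomes
\begin{equation}\label{eq:lines}
\sigma v_i^*+\tau r_i,\qquad \tau=\frac{b}{\sqrt{1-b^2\|\bm{r}\|^2}},
\end{equation}
where $\tau$ increases continuously from $-\infty$ to $\infty$ with $b$. No
two of these affine functions of $\tau$ are identical, by item 1, and no two
vanish together, by item 3. If $r_i\neq0$, the $i$th function crosses zero
once, in the direction $\sgn r_i$, and so changes the count (\ref{eq:index})
by $-\sgn r_i$. If $r_i=0$, it is constant. The constant is nonzero, since
$\bm{r}\neq\bm{0}$ and hence another of the functions has a zero. Thus zeros
and ties occur at only finitely many $\tau$, and the jumps are as stated. All
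jumps are downward exactly when $\bm{r}\geq\bm{0}$, and there are $N_a$
downward jumps exactly when $\bm{r}>\bm{0}$.
\end{proof}

Geometrically, the division replaces the semicircle of \cite[Fig.~2]{PBB} by
its tangent line at $\sigma\bm{v}^*$, which passes through the same orthants.

\begin{remark}
By (\ref{eq:lines}), an agent with $r_i\neq0$ switches at
\[
b_i=-\frac{\sigma\,\sgn(r_i)\,v_i^*}{\sqrt{r_i^2+(v_i^*)^2\|\bm{r}\|^2}} .
\]
The hemispheres in the proof of Lemma \ref{lem:eq} do not depend on $b$, so
stepping the bias within $(-\bar b,\bar b)$ never changes the branch. Both
branches extend continuously to $\pm\bm{r}/\|\bm{r}\|$ at $b=\pm\bar b$, so
the descent in (b) also holds on the closed interval.
\end{remark}

On regular graphs the sign condition is automatic.

\begin{corollary}\label{cor:regular}
Let $G$ be regular, let the parameters be admissible, and let $\bm{v}^*$ have
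distinct entries. Then, along either branch, $l_b$ descends through all of
$N_a+1,\dots,1$ in steps of one.
\end{corollary}

\begin{proof}
By (\ref{eq:window}), $\lambda^*$ is simple. The vector $\bm{1}$ is an
eigenvector of $A$ for the degree, which exceeds $\lambda^*$. Hence
$\bm{1}\perp\bm{v}^*$ and $J\bm{1}=-c\bm{1}$ with $c>0$. So
$\bm{r}=\bm{1}/c>\bm{0}$, item 3 follows from item 1, and Theorem
\ref{th:main}(b) applies.
\end{proof}

\subsection{A Counterexample to the Printed Statement}

Since $J$ is negative definite on the complement of $\bm{v}^*$, the hypotheses
of the Claim give $\bm{1}^T\bm{r}>0$. They do not give $\bm{r}\geq\bm{0}$. To
see this, take the \emph{gem}: the path $1$--$2$--$3$--$4$ together with a hub
$5$ joined to all four path vertices. Put $\varphi=(1+\sqrt5)/2$, and write
\begin{equation}\label{eq:s}
J=-u|\gamma|(A+sI),\qquad s=\frac{d-u\alpha}{u|\gamma|}.
\end{equation}
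Admissible parameters have $-\lambda_2<s<-\lambda^*$.

\begin{proposition}\label{prop:gem}
On the gem, every admissible choice of parameters satisfies Assumption
\ref{as:graph}. Along either branch (\ref{eq:eq}), the successive values of
$l_b$ are
\[
5,\ 4,\ 3,\ 4,\ 3,\ 2,
\]
with the rise at $b=0$. Admissible $u$ exist for all $d>0$, $\gamma<0$ and
$\alpha\geq0$, so the Claim is false.
\end{proposition}

\begin{proof}
The reflection of the path splits $\mathbb{R}^5$ orthogonally into \emph{odd}
vectors $(x_1,x_2,-x_2,-x_1,0)^T$ and \emph{even} vectors
$(x_1,x_2,x_2,x_1,x_5)^T$. On these subspaces $A$ acts by
\[
\begin{bmatrix}0&1\\1&-1\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&1&1\\1&1&1\\2&2&0\end{bmatrix}.
\]
Hence $\det(A+sI)=(s^2-s-1)D(s)$, where
\[
D(s)=s^3+s^2-5s+2 .
\]
At $s=-3,0,1,\frac32$ the values of $D$ are $-1,2,-1,\frac18$, so its largest
root lies in $(1,\frac32)$. The quadratic factor has roots $\varphi>\frac32$
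and $-1/\varphi$. Therefore $\lambda^*=-\varphi$ is simple, and $-\lambda_2$
is the largest root of $D$. In particular $\lambda^*<\lambda_2<0$, so
(\ref{eq:window}) can be met whenever $\alpha\geq0$. The eigenvector is
\[
\bm{v}^*\propto(1,-\varphi,\varphi,-1,0)^T,
\]
which satisfies items 1 and 2.

Let $\bm{z}(s)$ be the even vector with
\[
z_1=s(s-1),\quad z_2=(s-1)^2,\quad z_5=(s-1)(s-2)-1 .
\]
Direct multiplication gives
\begin{equation}\label{eq:z}
(A+sI)\,\bm{z}(s)=D(s)\,\bm{1}.
\end{equation}
For $s\in(-\lambda_2,\varphi]\subset(1,2)$ we have
\begin{equation}\label{eq:signs}
D(s)>0,\qquad z_1>z_2>0>z_5 .
\end{equation}
So $\bm{r}$ is a positive multiple of $\bm{z}(s)$. Up to a common factor, the
ratios $v_i^*/r_i$ are $\pm1/z_1$, $\pm\varphi/z_2$ and $0$. They are distinct
because $\varphi/z_2>1/z_1>0$, which verifies item 3.

Now use (\ref{eq:lines}). For very negative $\tau$, exactly the four path
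agents are negative. Two of them cross upward at negative $\tau$, the hub
crosses downward at $\tau=0$, and the other two cross upward at positive
$\tau$.
\end{proof}

The hub is opposed by four neighbors that all follow the bias, and their
influence outweighs the bias on the hub itself. The rise from $3$ to $4$ lies
within the range $1<l_b<N_a$ mentioned in \cite{PBB}. Step 5 of the argument
there prints the term $b\bm{r}$ of (\ref{eq:eq}) with the opposite sign.
Adopting that sign only reverses the sequence above, which remains
nonmonotone.

\subsection{Other Projections and the Nonlinear System}\label{sec:other}

There are two other natural ways to put (\ref{eq:lin}) on the sphere. One is
to divide its solutions by their norm. Every solution with
$(\bm{v}^*)^T\bm{x}(0)\neq0$ then tends to $\pm\bm{v}^*$ regardless of $b$, so
the bias has no effect on the limit. The other is to project the vector field
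onto tangent spaces:
\begin{equation}\label{eq:tangent}
\dot{\bm{x}}=(I-\bm{x}\bm{x}^T)(J\bm{x}+b\bm{1}),\qquad\|\bm{x}\|=1 .
\end{equation}
The Claim fails for this system too. The computation below is that of the
``hard case'' of the trust region problem \cite{MS}.

\begin{proposition}\label{prop:tangent}
On the gem with admissible parameters, (\ref{eq:tangent}) has two branches of
stable equilibria for $b$ near $0$, and on each of them $l_b$ rises from $3$
to $4$ at $b=0$.
\end{proposition}

\begin{proof}
The matrix $K=\mu I-J=u|\gamma|(A+\varphi I)$ is positive semidefinite, with
kernel spanned by $\bm{v}^*$. By (\ref{eq:z}), the even vector
$\bm{p}=\bm{z}(\varphi)/(u|\gamma|D(\varphi))$ satisfies $K\bm{p}=\bm{1}$ and
$\bm{p}\perp\bm{v}^*$. System (\ref{eq:tangent}) is gradient ascent for
$\frac12\bm{x}^TJ\bm{x}+b\bm{1}^T\bm{x}$, which on the sphere equals a
constant minus $\frac12(\bm{x}-b\bm{p})^TK(\bm{x}-b\bm{p})$. For small $|b|$
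the only maximizers are
\[
b\bm{p}\pm\sqrt{1-b^2\|\bm{p}\|^2}\;\bm{v}^* ,
\]
and as strict maxima they are stable equilibria. Near $b=0$, two of their path
entries are positive and two are negative. Their hub entry is $bp_5$, and
$p_5<0$ by (\ref{eq:signs}).
\end{proof}

Conjecture 1 of \cite{PBB} asserts that, under the hypotheses of the Claim,
$l_b$ also decreases monotonically at the stable equilibria of (\ref{eq:nod}).
It fails for arbitrarily small biases.

\begin{proposition}\label{prop:nonlinear}
Consider (\ref{eq:nod}) on the gem with $S=\tanh$, $d>0$, $\gamma<0$ and
$\alpha\geq0$. For every $u>u^*$ sufficiently close to $u^*$, there is a
smooth branch of asymptotically stable equilibria, defined for $b$ near $0$,
on which $l_b$ rises from $3$ to $4$ at $b=0$.
\end{proposition}

\begin{proof}
We find an odd equilibrium at $b=0$ and continue it in $b$.

\emph{1) Existence.} At $b=0$ the odd vectors
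$\bm{x}=(y_1,-y_2,y_2,-y_1,0)^T$ form an invariant subspace, on which
\[
\dot{\bm{y}}=-d\bm{y}+u\tanh(B\bm{y}),\quad
B=\begin{bmatrix}\alpha&|\gamma|\\ |\gamma|&\alpha+|\gamma|\end{bmatrix}.
\]
The vector $\bm{c}=(1,\varphi)^T$ satisfies $B\bm{c}=(d/u^*)\bm{c}$. The
function $h(t)=(u/d)\tanh(td/u^*)$ is bounded and strictly concave for
$t\geq0$, with $h'(0)=u/u^*>1$. It has one positive fixed point $m$, with
$h(t)\geq t$ on $[0,m]$ and $h(t)\leq t$ beyond $m$, and $m\to0$ as
$u\downarrow u^*$. The map $\bm{y}\mapsto(u/d)\tanh(B\bm{y})$ preserves the
entrywise order and sends $t\bm{c}$ to $h(t\bm{c})$. It therefore maps the box
$(m/\varphi)\bm{c}\leq\bm{y}\leq m\bm{c}$ into itself. Brouwer's theorem gives
an equilibrium $\bm{y}>\bm{0}$ in this box, and $\bm{y}\to\bm{0}$ as
$u\downarrow u^*$.

\emph{2) Stability.} Let $L$ be the Jacobian of (\ref{eq:nod}) at this
equilibrium. Since $\sech^2$ is an even function, $L$ commutes with the
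reflection. On odd vectors it acts by
$L_-=-dI+u\diag(\sech^2\bm{\xi})B$, where $\bm{\xi}=B\bm{y}>\bm{0}$. The
off-diagonal entries of $L_-$ are positive, and
\[
(L_-\bm{y})_i=u\,(\xi_i\sech^2\xi_i-\tanh\xi_i)<0 .
\]
So the Gershgorin discs of $\diag(\bm{y})^{-1}L_-\diag(\bm{y})$ lie in the
open left half-plane. On even vectors, $L$ tends as $u\downarrow u^*$ to
$-u^*|\gamma|(A+\varphi I)$, which is negative definite there. Hence $L$ is
Hurwitz for $u$ close to $u^*$.

\emph{3) Response to the bias.} The implicit function theorem gives a smooth
branch $\bm{x}^*(b)$ of asymptotically stable equilibria through this point,
with derivative $-L^{-1}\bm{1}$ at $b=0$. Because $\bm{1}$ is even, this
derivative tends to $\bm{z}(\varphi)/(u^*|\gamma|D(\varphi))$ as
$u\downarrow u^*$. By (\ref{eq:signs}), its hub entry is negative for $u$
close to $u^*$. Thus $x_5^*(b)$ crosses zero downward at $b=0$, while two path
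agents stay positive and two stay negative.
\end{proof}

\section{NUMERICAL EXAMPLES}\label{sec:examples}

We take $d=0.5$, $\gamma=-0.03$ and $\alpha=0.3$, the values used in the
simulations of \cite{PBB}. By (\ref{eq:s}), $u=100/69$ gives $s=3/2$ and
$u=200/129$ gives $s=3/4$. Besides the gem we use the four-vertex path $P_4$.
It has $\lambda^*=-\varphi$, $\lambda_2=-1/\varphi$,
$\bm{v}^*\propto(1,-\varphi,\varphi,-1)^T$, and
\[
(A+sI)(s,\,s-1,\,s-1,\,s)^T=(s^2+s-1)\bm{1}.
\]
Each row below is admissible and satisfies Assumption \ref{as:graph}. The
entries are exact, with $\bm{r}$ given up to a positive factor, and the last
column follows from (\ref{eq:lines}).

\begin{center}
\begin{tabular}{c|c|c|c}
$G$ & $s$ & $\bm{r}^T$ & values of $l_b$\\ \hline
$P_4$ & $3/2$ & $(3,1,1,3)$ & $5,4,3,2,1$\\
$P_4$ & $3/4$ & $(3,-1,-1,3)$ & $3,4,3,2,3$\\
gem & $3/2$ & $(3,1,1,3,-5)$ & $5,4,3,4,3,2$
\end{tabular}
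\end{center}

The first row is an instance of Theorem \ref{th:main}(b). The second shows
that raising the attention can destroy monotonicity on the same graph. For a
quick check of the third, note that $J=-(3I+2A)/46$ and
$(3I+2A)(3,1,1,3,-5)^T=\bm{1}$.

\section{CONCLUSION}\label{sec:conclusion}

Under the hypotheses and projection of \cite{PBB}, the equilibrium opinions
are affine functions of one parameter, up to a common positive factor, and
their slopes are the entries of $-J^{-1}\bm{1}$. This settles when the
interlacing theorem holds. It needs the additional hypothesis
$J^{-1}\bm{1}\leq\bm{0}$, and no weaker one will do. With strict inequality,
the bias sweeps through every allocation. The nonlinear conjecture also fails
as stated, and we leave open which conditions make the allocation monotone for
the nonlinear system.

\end{document}
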